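\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Nonexistence of Markov equilibrium in discrete-time mean-variance portfolio selection with wealth-dependent risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
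\maketitle

\begin{abstract}
In discrete-time mean-variance portfolio selection, equilibria are explicit when the risk tolerance is constant or proportional to wealth. We show that there may be none when it is a general smooth function of wealth. Consider one risky asset, unconstrained positions, and a nonnegative interest rate. The excess returns are i.i.d.\ with a nonzero mean, a finite fourth moment, and a density that is positive and $C^2$ near zero. Then a nonrandomized Markov equilibrium, with optimality at every wealth level, exists for all continuous risk tolerances of linear growth if and only if the interest rate is zero or there are at most three trading periods. In the remaining cases, existence fails on an open set of risk tolerances that contains positive, bounded, smooth functions. The transition kernel violates the continuity condition of Bayraktar and Han (2023) only at the riskless portfolio.
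\end{abstract}

\section{Introduction}
This note examines how far the existence theory for time-inconsistent control in discrete time can be extended. We work with one of its standard models. An investor with wealth $x$ at time $t$ minimizes $\Var_t[x_T]-\gamma(x)\E_t[x_T]$, where the risk tolerance $\gamma$ is the reciprocal of her risk aversion. Following \cite{strotz}, she looks for an equilibrium policy: at each time and each wealth level, the prescribed position must be a best reply to the positions prescribed later. For constant $\gamma$, the equilibrium position does not depend on wealth \citep{basak}. \cite{bmz} found this unrealistic and proposed to let $\gamma$ vary with wealth.

The existence of equilibria in discrete time was raised in \citet[Section 6]{bm}. \citet[Theorem 3.6]{bh} proved it for a class of inf-compact costs, provided that the transition kernel is setwise continuous in the control. The wealth process $x_{t+1}=Rx_t+u_tZ_t$ misses this continuity at a single point. If the excess return $Z_t$ has a density, the kernel is setwise continuous at every $u\neq0$, but not at the riskless portfolio $u=0$; compare \citet[Remark 3.8]{bh}. Their portfolio examples avoid the difficulty. The position is either bounded away from zero, or $\gamma$ is constant or proportional to wealth, so that the objective is quadratic in $u$. One might expect a single exceptional control to be harmless for other $\gamma$ as well.

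We determine when it is. Suppose the returns are i.i.d.\ with a nonzero mean, a finite fourth moment, and a density that is positive and $C^2$ near zero. There are $T-1$ trading periods.
\begin{enumerate}[label={(\arabic*)}]
\item If $R=1$ or $T\le4$, a nonrandomized Markov equilibrium exists for every continuous $\gamma$ of linear growth (Theorem \ref{thm:exist}).
\item If $R>1$ and $T\ge5$, there is a positive smooth $\gamma$, constant outside a compact set, with no equilibrium. Nonexistence persists under small $C^2$ perturbations of $\gamma$ (Theorem \ref{thm:main}).
\end{enumerate}
In (2), the market is given in advance and may have normal returns. The time-independent function $\gamma$ is the only object that we choose. It is not monotone, and the failure is exhibited at one wealth level. Thus the result concerns exact equilibria at every state, as defined in \cite{bm} and \cite{bh}.

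The counterexample rests on the fact that a very small position can serve as a coin toss. Suppose the planner at time 3 switches from a plan $A$ to a plan $B$ as her compounded wealth crosses a level $x^*$. The planner at time 2 prefers $A$, and just above $x^*$ she makes a small bet in the hope of falling below it. At $x^*$ itself, she has a best reply only if the tie is resolved in favor of $A$. The planner at time 1 prefers $B$. Starting at $x^*$, she gets $A$ for sure if she does not invest, while every small bet gives her a substantial chance of $B$. We arrange that her cost approaches its infimum only as the bet shrinks to zero. A positive interest rate is what allows these planners to disagree: along the riskless path, they evaluate $\gamma$ at different wealth levels.

Beyond the two explicit cases in \cite{bm}, discrete-time mean-variance equilibria have been derived for piecewise linear $\gamma$ by \cite{cui}. Nonexistence is known in other formulations. \cite{py} gave a deterministic example in which a tie cannot be resolved to suit all predecessors; dependence on the history restores existence in such problems \citep{goldman}. With chance moves, even subgame perfect equilibria can fail, because a public randomization device may disappear in a limit \citep{hrr,lm}. We borrow this idea, together with the classical device of resolving ties in favor of the preceding player. Those examples are games designed for the purpose, whereas here the ties and preferences must all be produced by the one function $\gamma$. \cite{bzz} gave nonexistence examples for mean-standard deviation and mean-variance stopping of Markov chains. In continuous time, \cite{lmw} showed that a continuous equilibrium may not exist under non-exponential discounting with degenerate diffusion. We are not aware of an earlier counterexample for the present portfolio model, or of the existence result (1).

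Section \ref{sec:form} introduces the model. Section \ref{sec:exist} proves existence, and Section \ref{sec:example} constructs the counterexample. Two technical lemmas are proved in the Appendix.

\section{Problem formulation}\label{sec:form}
Fix an integer $T\ge2$ and a gross riskless return $R\ge1$. The wealth follows
\begin{equation}\label{eq:wealth}
x_{t+1}=Rx_t+u_tZ_t,\quad t\in\{1,\ldots,T-1\},
\end{equation}
where $u_t\in\R$ is the risky position and the $Z_t$ are independent copies of a random variable $Z$.

\begin{assumption}\label{assum}
\begin{enumerate}[label={(\arabic*)}]
\item $Z$ has a density $p$, a mean $\mu\ne0$, and a finite variance $\sigma^2$.
\item $\E[Z^4]<\infty$, and $p$ is positive and $C^2$ on a neighborhood of $0$.
\end{enumerate}
\end{assumption}
Normal and lognormal gross returns with a nonzero risk premium satisfy both conditions. Condition (1) is in force throughout, and condition (2) is used only for the counterexample.

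A nonrandomized Markov policy $\pi^t=(u_t,\ldots,u_{T-1})$ is a sequence of Borel functions of the current wealth. Its cost at $x_t=x$ is
\begin{equation}\label{eq:obj}
J_t(x;\pi^t)=\Var_t[x_T]-\gamma(x)\E_t[x_T],
\end{equation}
with $J_t=+\infty$ if $x_T$ is not square integrable. We call $(u^*_t,\ldots,u^*_{T-1})$ an \emph{equilibrium from time $t$} if $u_k^*(x)$ minimizes $u\mapsto J_k(x;(u,u^*_{k+1},\ldots,u^*_{T-1}))$ for every $k\in\{t,\ldots,T-1\}$ and $x\in\R$. An \emph{equilibrium} is an equilibrium from time 1.

Two changes of variables simplify the notation. Multiplying $Z$ by $\mu/\sigma^2$ and rescaling the positions, we may assume
\[
\E[Z]=\Var[Z]=\kappa,
\]
where $\kappa>0$ is the squared Sharpe ratio. Next, we take the compounded wealth $R^{T-t}x_t$ as the state and $R^{T-t-1}u_t$ as the control. The problem becomes
\begin{equation}\label{eq:normal}
x_{t+1}=x_t+u_tZ_t,\qquad J_t(x;\pi^t)=\Var_t[x_T]-\gamma_t(x)\E_t[x_T],
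\end{equation}
with $\gamma_t(x)=\gamma(R^{t-T}x)$. All proofs use the form \eqref{eq:normal}.

Given an equilibrium from time $t$, let $m_t(x)=(h_t(x),s_t(x))$ be the first two moments of $x_T$ when $x_t=x$, and let $v_t=s_t-h_t^2$. Set $m_T(x)=(x,x^2)$. Given an equilibrium from time $t+1$, the control $u$ at time $t$ produces the moments and variance
\[
M_t(x,u)=(H_t(x,u),S_t(x,u)):=\E[m_{t+1}(x+uZ)],\qquad W_t:=S_t-H_t^2.
\]
Hence $u_t^*(x)$ must minimize
\[
\cL_t(x,u):=\Phi_{\gamma_t(x)}(M_t(x,u)),\quad\text{where } \Phi_g(h,s):=s-h^2-gh .
\]
The function $\Phi_g$ is concave. More precisely, for $m=(h,s)$ and $e=(e_1,e_2)$,
\begin{equation}\label{eq:taylor}
\Phi_g(m+e)=\Phi_g(m)+e_2-(g+2h)e_1-e_1^2.
\end{equation}
In the last period the minimizer is unique, and
\begin{equation}\label{eq:last}
u^*_{T-1}(x)=\frac{\gamma_{T-1}(x)}2,\qquad h_{T-1}(x)=x+\frac{\kappa\gamma_{T-1}(x)}2,\qquad v_{T-1}(x)=\frac{\kappa\gamma_{T-1}(x)^2}4 .
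\end{equation}

\section{Existence}\label{sec:exist}
We use the following special case of the selection theorem on which \cite{bh} is based.

\begin{lemma}[{\citealp[Theorem 4.1 and Corollary 4.3]{rieder}}]\label{lem:select}
Let $D\subseteq\R^2$ be a Borel set with nonempty sections $D_x$, and let $f:D\to\R$ be Borel. Suppose $\{u\in D_x: f(x,u)\le b\}$ is compact for all $x,b\in\R$. Then some Borel function assigns to each $x$ a minimizer of $f(x,\cdot)$ over $D_x$.
\end{lemma}

Inf-compactness comes from a bound in the spirit of \cite{hj}.

\begin{lemma}\label{lem:bound}
Suppose the $\gamma_t$ are Borel with linear growth. There is a constant $K$, depending only on $\kappa$ and $T$, such that every equilibrium from time $t+1$ satisfies
\begin{equation}\label{eq:HJ}
|H_t(x,u)-x|+|u|\le K\sqrt{W_t(x,u)},
\end{equation}
and every equilibrium from time $t$ satisfies
\begin{equation}\label{eq:growth}
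|h_t(x)-x|+|u_t^*(x)|\le K\sqrt{v_t(x)}\le K^2\sum_{k=t}^{T-1}|\gamma_k(x)| .
\end{equation}
\end{lemma}
\begin{proof}
We argue backward in $t$, so the later controls have linear growth. Then $|x_k|$ is at most a constant times $\prod_{t\le j<k}(1+|Z_j|)$, and all expectations below are finite. The variables $D_k=1+\kappa-Z_k$ satisfy $\E[D_k]=1$ and $\E[D_kZ_k]=0$. With $D=\prod_{k>t}D_k$, successive conditioning gives $\E[Dx_T\mid Z_t]=x+uZ_t$. Therefore
\[
\Cov(D_tD,x_T)=x-H_t(x,u),\qquad \Cov((Z_t-\kappa)D,x_T)=\kappa u .
\]
The Cauchy--Schwarz inequality yields \eqref{eq:HJ}, and thus the first inequality in \eqref{eq:growth}. Comparing $u_t^*(x)$ with $u=0$, we get
\[
v_t(x)-v_{t+1}(x)\le\gamma_t(x)\big(h_t(x)-h_{t+1}(x)\big)\le K|\gamma_t(x)|\big(\sqrt{v_t(x)}+\sqrt{v_{t+1}(x)}\big).
\]
So $\sqrt{v_t(x)}\le\sqrt{v_{t+1}(x)}+K|\gamma_t(x)|$, which completes the induction.
\end{proof}

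In particular, $m_t$ has quadratic growth. Also, \eqref{eq:HJ} gives $\Phi_g(M_t)\ge W_t-|g|K\sqrt{W_t}-gx$. For each $b>0$ there is thus a constant $C_b$, independent of the $\gamma_k$ and of the equilibrium, such that
\begin{equation}\label{eq:coercive}
|x|\le b,\quad |g|\le b,\quad \Phi_g(M_t(x,u))\le b\quad\Longrightarrow\quad |u|+|H_t(x,u)|\le C_b .
\end{equation}

The next lemma replaces setwise continuity at $u=0$ by a condition on how the following planner resolves her ties.

\begin{lemma}\label{lem:lsc}
Suppose the $\gamma_k$ are continuous with linear growth, and fix an equilibrium from time $t+1$. If $\cL_t(\cdot,0)$ is lower semicontinuous (l.s.c.), then $\cL_t$ has a Borel minimizer $u_t^*$, and $V_t(x):=\min_u\cL_t(x,u)$ is l.s.c.
\end{lemma}
\begin{proof}
Let $(x_n,u_n)\to(x,u)$ and $Y_n=x_n+u_nZ$. Note that $|m_{t+1}(Y_n)|\le C(1+Z^2)$. If $u\neq0$, the densities of $Y_n$ converge in $L^1$, because translations and dilations act continuously on $L^1$. By uniform integrability, $\cL_t(x_n,u_n)\to\cL_t(x,u)$. If $u=0$, Jensen's inequality gives
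\[
\cL_t(x_n,u_n)\ge\E[\cL_t(Y_n,0)]+\E\big[(\gamma_t(Y_n)-\gamma_t(x_n))h_{t+1}(Y_n)\big].
\]
The last term tends to zero by dominated convergence. Fatou's lemma then shows that $\liminf_n\cL_t(x_n,u_n)\ge\cL_t(x,0)$. Hence $\cL_t$ is jointly l.s.c. Both claims follow from \eqref{eq:coercive} and Lemma \ref{lem:select}.
\end{proof}

\begin{theorem}\label{thm:exist}
Suppose Assumption \ref{assum} (1) holds and $\gamma$ is continuous with linear growth. If $R=1$ or $T\le4$, then \eqref{eq:wealth}--\eqref{eq:obj} has an equilibrium.
\end{theorem}
\begin{proof}
If $R=1$, all the $\gamma_t$ equal $\gamma$. Hence $\cL_t(\cdot,0)=V_{t+1}$, where $V_T(x):=-\gamma(x)x$ is continuous. Lemma \ref{lem:lsc} applies at every step.

Now let $T=4$; the shorter problems are its final periods. By \eqref{eq:last}, $m_3$ is continuous, and so are $M_2$ and $\cL_2$. By \eqref{eq:coercive}, the set $D$ of pairs $(x,u)$ such that $u$ minimizes $\cL_2(x,\cdot)$ is closed, and its sections are nonempty and locally uniformly bounded. Choose $u_2^*$ by applying Lemma \ref{lem:select} on $D$ to the continuous function $f(x,u)=\Phi_{\gamma_1(x)}(M_2(x,u))$. Then $\cL_1(x,0)=\min_{u\in D_x}f(x,u)$ is l.s.c., and Lemma \ref{lem:lsc} provides $u_1^*$.
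\end{proof}

\begin{remark}
Suppose the positions are restricted to $\{0\}\cup\{|u|\ge\underline u\}$ with $\underline u>0$. Lemma \ref{lem:bound} still holds, and $\cL_t(x,\cdot)$ is continuous on this set. The argument of \cite{bh} then gives an equilibrium for all $R$ and $T$ and every Borel $\gamma$ of linear growth. Arbitrarily small positions are therefore the only obstacle to existence.
\end{remark}

\section{Counterexample}\label{sec:example}
Let $\cC$ be the space of $C^2$ functions on $\R$ with
\[
\|\gamma\|:=\sup_{x\in\R}\frac{|\gamma(x)|+|\gamma'(x)|+|\gamma''(x)|}{1+|x|}<\infty .
\]
It contains the constant and the proportional risk tolerances. Let $\cC_0\subset\cC$ consist of the positive $C^\infty$ functions that are constant outside a compact set.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{assum} holds and $R>1$. There is a function $\hat\gamma\in\cC_0$ such that, for every $\gamma$ in a neighborhood of $\hat\gamma$ in $\cC$ and every $T\ge5$, the problem \eqref{eq:wealth}--\eqref{eq:obj} has no equilibrium. More precisely, there is a positive wealth level at which the planner at time $T-4$ has no best reply to any equilibrium from time $T-3$.
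\end{theorem}

Only the last four trading periods matter, so we take $T=5$. We first treat $\gamma_1,\ldots,\gamma_4\in\cC$ in \eqref{eq:normal} as unrelated functions, and construct reference functions $\bar\gamma_4,\ldots,\bar\gamma_1\in\cC_0$ in this order. Each estimate is proved for $\gamma_t$ near $\bar\gamma_t$. This stability will let us combine the four functions into one. Positive constants $c,C$ may change from line to line. They are uniform over nearby $\gamma_t$ and over equilibria, and the same applies to $O(\cdot)$ and $o(\cdot)$. Write
\[
\theta_\pm:=\Prob(\pm Z>0),\qquad q:=\min\{\theta_+,\theta_-\}\in(0,1/2],\qquad q_1:=q(1-q)\le1/4 .
\]

\subsection{A tie at time 3}
A narrow dip in $\gamma_4$ gives the planner at time 3 two options. She can invest almost nothing and remain in the dip, or take an ordinary position and leave it. Appendix \ref{app:tie} shows that these options can be made equally good.

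\begin{lemma}\label{lem:tie}
There are $\bar\gamma_4\in\cC_0$ and $g_3>0$ with the following properties when $\gamma_4=\bar\gamma_4$. The function $F(u)=\Phi_{g_3}(M_3(0,u))$ has exactly two minimizers $u_A,u_B$, and $F''>0$ at both. Moreover, $\partial_uH_3(0,u_B)\ne0$, and $\bar\Delta:=H_3(0,u_B)-H_3(0,u_A)$ satisfies $0<\frac43q\bar\Delta<g_3$.
\end{lemma}

Let $\bar A$ and $\bar B$ be the moment vectors at $u_A$ and $u_B$. Their means are $\bar h:=H_3(0,u_A)$ and $\bar h+\bar\Delta$. Put $\bar\Lambda(\theta)=(1-\theta)\bar A+\theta\bar B$. Near zero, the two earlier planners will have the positive risk tolerances
\[
g_2:=g_3-\tfrac43q\bar\Delta,\qquad g_1:=g_3+\big(\tfrac{14}{11}-2q_1\big)\bar\Delta .
\]
Let $\ell_2$ be the derivative of $\Phi_{g_2}$ at $\bar\Lambda(q)$, and $\ell_1$ the derivative of $\Phi_{g_1}$ at $\bar\Lambda(q_1)$. By \eqref{eq:taylor} and $\Phi_{g_3}(\bar A)=\Phi_{g_3}(\bar B)$,
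\begin{equation}\label{eq:ell}
\ell_i(e)=e_2-(g_3+2\bar h+\tau_i\bar\Delta)e_1,\qquad \ell_i(\bar B-\bar A)=(1-\tau_i)\bar\Delta^2,
\end{equation}
where $\tau_2=2q/3\le1/3$ and $\tau_1=14/11$.

By \eqref{eq:last} and $\E[Z^4]<\infty$, the map $\gamma_4\mapsto M_3$ is continuous from $\cC$ to $C^2_{\rm loc}(\R^2)$. Let $(\gamma_4,x,g)$ be near $(\bar\gamma_4,0,g_3)$. The implicit function theorem continues $u_A,u_B$ to two local minimizers of $\Phi_g(M_3(x,\cdot))$. By \eqref{eq:coercive}, every global minimizer is one of them. Their moment vectors $\bA(x,g)$ and $\bB(x,g)$ are $C^1$, with values and derivatives jointly continuous in $(\gamma_4,x,g)$. Differentiating the first-order condition $\partial_uS_3=(g+2H_3)\partial_uH_3$ gives, at the reference point,
\[
\partial_g\bA=\alpha_A\,(1,\;g_3+2\bar h),\qquad \partial_g\bB=\alpha_B\,(1,\;g_3+2\bar h+2\bar\Delta).
\]
Here $\alpha_A\ge0$ and $\alpha_B>0$ are the values of $(\partial_uH_3)^2/F''$ at $u_A$ and $u_B$. At the same point, the cost difference $\Psi(x,g):=\Phi_g(\bB(x,g))-\Phi_g(\bA(x,g))$ satisfies $\Psi=0$ and $\partial_g\Psi=-\bar\Delta$.

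We will take $\bar\gamma_3(x)=g_3+\eta x$ near zero, with a large slope $\eta$. Using derivatives at the reference point, define
\[
A':=\partial_x\bA+\eta\,\partial_g\bA,\qquad B':=\partial_x\bB+\eta\,\partial_g\bB,\qquad d_\pm:=B'\,\E[(\pm Z)^+]-A'\,\E[(\pm Z)^-].
\]
As $\eta\to\infty$, \eqref{eq:ell} gives
\[
\frac{\ell_i(d_\pm)}{\eta\bar\Delta}\longrightarrow\alpha_B(2-\tau_i)\E[(\pm Z)^+]+\alpha_A\tau_i\,\E[(\pm Z)^-]>0 .
\]
Since $\tau_1>\tau_2$, it follows that
\[
\lim_{\eta\to\infty}\frac{\ell_1(d_\pm)}{\ell_2(d_\pm)}\ge\frac{2-\tau_1}{2-\tau_2}>\frac{\tau_1-1}{1-\tau_2}=-\frac{\ell_1(\bar B-\bar A)}{\ell_2(\bar B-\bar A)} .
\]
The strict inequality is equivalent to $\tau_2<2/5$. Fix $\eta$ so large that $x\mapsto\Psi(x,g_3+\eta x)$ has a negative derivative at zero and, for both signs,
\begin{equation}\label{eq:signs}
\ell_2(d_\pm)>0,\qquad \ell_1(e_\pm)>0,\quad\text{where } e_\pm:=\frac{\bar B-\bar A}{\ell_2(\bar B-\bar A)}+\frac{d_\pm}{\ell_2(d_\pm)} .
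\end{equation}
Choose $r_0\in(0,1)$ so small that, for $|x|\le r_0$, this derivative stays negative and $(\bar\gamma_4,x,g_3+\eta x)$ stays in the neighborhood considered above.

Suppose $\bar\gamma_3\in\cC_0$ equals $g_3+\eta x$ on $[-r,r]$, where $0<r\le r_0$, and let $(\gamma_3,\gamma_4)$ be near $(\bar\gamma_3,\bar\gamma_4)$. Then $\Psi(x,\gamma_3(x))$ is strictly decreasing on $[-r,r]$ and has a unique zero $x^*$. On this interval, $m_3(x)$ equals $\bA(x,\gamma_3(x))$ to the left of $x^*$ and $\bB(x,\gamma_3(x))$ to the right. Let $A$ and $B$ be the values of these two functions at $x^*$, so that $m_3(x^*)\in\{A,B\}$. As $(\gamma_3,\gamma_4,y)\to(\bar\gamma_3,\bar\gamma_4,0)$, we have $(x^*,A,B)\to(0,\bar A,\bar B)$ and
\begin{equation}\label{eq:jump}
m_3(x^*+y)=\begin{cases}A+yA'+o(|y|),&y<0,\\ B+yB'+o(|y|),&y>0.\end{cases}
\end{equation}
Let $\Lambda(\theta)=(1-\theta)A+\theta B$, and let $\Delta$ be the mean of $B$ minus the mean of $A$. Since the planner at time 3 is indifferent between $A$ and $B$,
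\begin{equation}\label{eq:lottery}
\Phi_g(\Lambda(\theta))-\Phi_g(\Lambda(\theta'))=\Delta^2(\theta-\theta')\Big(1-\theta-\theta'+\frac{\gamma_3(x^*)-g}{\Delta}\Big).
\end{equation}

\subsection{Small bets at time 2}
Consider the state $x^*+\xi$ and the control $u=\pm w$, where $w\ge0$ and $(\xi,u)\ne(0,0)$. By \eqref{eq:growth}, the remainder in \eqref{eq:jump} is at most $C(|y|+y^2)$ for all $y\neq0$. As $(\gamma_3,\gamma_4,\xi,u)\to(\bar\gamma_3,\bar\gamma_4,0,0)$, dominated convergence gives
\begin{equation}\label{eq:expand}
M_2(x^*+\xi,u)=\Lambda(\theta)+w\,d_\pm+O(|\xi|)+o(w),\qquad\theta:=\Prob(\xi+uZ>0).
\end{equation}
For $g$ near $g_2$, the fraction in \eqref{eq:lottery} is near $4q/3$. Hence
\begin{equation}\label{eq:pref2}
\Phi_g(\Lambda(\theta))\ge\Phi_g(A)+c\theta\ \text{ on }[0,1],\qquad
\Phi_g(\Lambda(\theta))\ge\Phi_g(\Lambda(q))+c(\theta-q)\ \text{ on }[q,1].
\end{equation}
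It follows that, for small $u\ne0$,
\begin{equation}\label{eq:margin}
\Phi_g(M_2(x^*,u))\ge\Phi_g(\Lambda(q))+c|u| .
\end{equation}
Indeed, $\theta=\theta_\pm$ when $\xi=0$. If $\theta_\pm>q$, use \eqref{eq:pref2}. If $\theta_\pm=q$, use \eqref{eq:taylor} and $\ell_2(d_\pm)>0$.

These estimates concern small positions. To exclude the others, we make the next planner very risk tolerant outside a short interval. Leaving the interval then leads to a large variance. The following lemma, proved in Appendix \ref{app:confine}, is used at both times 2 and 1.

\begin{lemma}\label{lem:confine}
Let $t\in\{1,2\}$, $\bar\gamma_{t+2},\ldots,\bar\gamma_4\in\cC_0$, $b\ge1$, and $u_0>0$. Let $\gamma^\circ$ be smooth and positive near $0$. For every sufficiently small $r>0$, there is $\bar\gamma_{t+1}\in\cC_0$, equal to $\gamma^\circ$ on $[-r,r]$, such that the following holds for all $(\gamma_{t+1},\ldots,\gamma_4)$ near $(\bar\gamma_{t+1},\ldots,\bar\gamma_4)$ and every equilibrium from time $t+1$. If $|x|\le r/2$, $|g|\le b$, and $\Phi_g(M_t(x,u))\le b$, then $|u|\le u_0$ and
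\begin{equation}\label{eq:confine}
\Phi_g(M_t(x,u))\ge\Phi_g\big(\E[\tilde m(x+uZ)]\big)-u^2
\end{equation}
for every Borel $\tilde m:\R\to\R^2$ that equals $m_{t+1}$ on $[-r,r]$ and satisfies $|\tilde m|\le b$ elsewhere.
\end{lemma}

We can now describe every equilibrium from time 2 near $x^*$.

\begin{lemma}\label{lem:two}
There are $\bar\gamma_3\in\cC_0$, equal to $g_3+\eta x$ near $0$, and constants $\delta>0$ and $C_*\ge c_*>0$ with the following property. If $\|\gamma_3-\bar\gamma_3\|$, $\|\gamma_4-\bar\gamma_4\|$, $|\xi|$, and $|\gamma_2(x^*+\xi)-g_2|$ are at most $\delta$, then every equilibrium from time 2 satisfies
\begin{equation}\label{eq:shape}
\begin{aligned}
&|m_2(x^*+\xi)-A|\le C_*|\xi| &&\text{if }\xi\le0,\\
&|m_2(x^*+\xi)-\Lambda(q)|\le C_*\sqrt\xi,\quad \ell_1\big(m_2(x^*+\xi)-\Lambda(q)\big)\ge c_*\sqrt{\xi\wedge1} &&\text{if }\xi>0.
\end{aligned}
\end{equation}
\end{lemma}
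\begin{proof}
\emph{Step 1: choice of $\bar\gamma_3$.} With $\gamma_4=\bar\gamma_4$, let $m^\circ(y)$ be $\bA(y,g_3+\eta y)$ on $[-r_0,0)$, $\bB(y,g_3+\eta y)$ on $[0,r_0]$, and zero elsewhere. The proof of \eqref{eq:margin} used only \eqref{eq:jump} and quadratic growth, so it applies to $m^\circ$. Thus there is $u_0>0$ such that
\begin{equation}\label{eq:model}
\Phi_{g_2}\big(\E[m^\circ(uZ)]\big)-u^2>\Phi_{g_2}(\bar\Lambda(q)),\qquad0<|u|\le u_0 .
\end{equation}
Take $b$ larger than $1$, $g_2$, $\sup|m^\circ|$, and $\Phi_{g_2}(\bar\Lambda(q))$. Lemma \ref{lem:confine}, with $t=2$, $\gamma^\circ(x)=g_3+\eta x$, and a small $r\le r_0$, defines $\bar\gamma_3$.

In the remaining steps, $(\gamma_3,\gamma_4,\xi,g)\to(\bar\gamma_3,\bar\gamma_4,0,g_2)$, where $g=\gamma_2(x^*+\xi)$. The control $u=\pm w$ is any minimizer of $\Phi_g(M_2(x^*+\xi,\cdot))$.

\emph{Step 2: $u\to0$.} Test with controls that tend to zero more slowly than $\xi$ and have a sign for which $\theta_\pm=q$. By \eqref{eq:expand},
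\begin{equation}\label{eq:upper}
\Phi_g(M_2(x^*+\xi,u))\le\Phi_{g_2}(\bar\Lambda(q))+o(1).
\end{equation}
So Lemma \ref{lem:confine} applies and $|u|\le u_0$. Suppose $u\to u_\infty\neq0$ along a sequence. Let $\tilde m$ equal $m_3$ on $[-r,r]$ and $m^\circ$ elsewhere. Then $\tilde m\to m^\circ$ boundedly and pointwise on $\R\setminus\{0\}$, and the densities of $x^*+\xi+uZ$ converge in $L^1$. The right side of \eqref{eq:confine} therefore tends to $\Phi_{g_2}(\E[m^\circ(u_\infty Z)])-u_\infty^2$. This contradicts \eqref{eq:model} and \eqref{eq:upper}.

\emph{Step 3: $\xi=0$.} Letting the control tend to zero from the appropriate side shows that the minimum is at most $\Phi_g(\Lambda(q))$. By Step 2 and \eqref{eq:margin}, $u=0$. Hence $m_2(x^*)=m_3(x^*)\in\{A,B\}$. Since $\Phi_g(B)>\Phi_g(\Lambda(q))$ by \eqref{eq:pref2}, we must have $m_2(x^*)=A$.

\emph{Step 4: $\xi<0$.} The zero control costs $\Phi_g(A)+O(|\xi|)$. By \eqref{eq:expand} and \eqref{eq:pref2}, the minimizer has $\theta\le C(|\xi|+w)\to0$. Choose $z_0>0$ with $\Prob(\pm Z>z_0)>q/2$ for both signs. Once $\theta<q/2$, we have $w\le|\xi|/z_0$. Thus $w$ and $\theta$ are $O(|\xi|)$, and \eqref{eq:expand} gives the first line of \eqref{eq:shape}.

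\emph{Step 5: $\xi>0$.} Now $\theta\ge q$, so \eqref{eq:expand}, \eqref{eq:pref2}, and \eqref{eq:upper} imply $\theta\to q$. In particular $u\ne0$ eventually, and
\[
\theta=\theta_\pm+\Prob(-\xi/w<\pm Z\le0).
\]
Since $p$ is positive near zero, $\xi/w\to0$, and eventually the sign of $u$ satisfies $\theta_\pm=q$. For any controls of this sign with $w\to0$ and $\xi/w\to0$, \eqref{eq:expand} becomes
\begin{equation}\label{eq:fine}
M_2(x^*+\xi,\pm w)-\Lambda(q)=p(0)\frac\xi w(\bar B-\bar A)+w\,d_\pm+o\Big(\frac\xi w+w\Big).
\end{equation}
By \eqref{eq:taylor}, their cost is
\[
\Phi_g(\Lambda(q))+(1+o(1))\Big(k_1\frac\xi w+k_2w\Big),\qquad k_1:=p(0)\ell_2(\bar B-\bar A)>0,\quad k_2:=\ell_2(d_\pm)>0 .
\]
Compare the minimizer with the control of the same sign and size $w_0=\sqrt{k_1\xi/k_2}$. This gives $w_0/w+w/w_0\le2+o(1)$, so $w/w_0\to1$. Substituting in \eqref{eq:fine},
\[
m_2(x^*+\xi)-\Lambda(q)=\sqrt{k_1k_2\xi}\,\big(e_\pm+o(1)\big).
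\]
The second line of \eqref{eq:shape} follows from \eqref{eq:signs}.
\end{proof}

\subsection{No best reply at time 1}
\begin{proposition}\label{prop:four}
Let $\bar\gamma_1\equiv g_1$. There is $\bar\gamma_2\in\cC_0$ such that, for all $(\gamma_1,\ldots,\gamma_4)$ near $(\bar\gamma_1,\ldots,\bar\gamma_4)$ and every equilibrium from time 2, the function $\cL_1(x^*,\cdot)$ has no minimizer.
\end{proposition}
\begin{proof}
Put $g=\gamma_1(x^*)$ and $j=\Phi_g(\Lambda(q_1))$. We show that $j$ is the infimum and is not attained. The fraction in \eqref{eq:lottery} is now near $2q_1-14/11$. Since $q_1\le1/4<3/11$, we get
\begin{equation}\label{eq:pref1}
\Phi_g(\Lambda(\theta))\ge j+c(q_1-\theta),\qquad0\le\theta\le q_1 .
\end{equation}

Let $\tilde m$ be any Borel function that satisfies \eqref{eq:shape}, in place of $m_2$, for all $\xi\in\R$. For $u=\pm w$ with $0<w\le1$, taking expectations gives
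\[
\E[\tilde m(x^*+uZ)]=\Lambda(q\theta_\pm)+e,\qquad|e|\le C\sqrt w,\qquad\ell_1(e)\ge c\sqrt w-Cw .
\]
Note that $q\theta_\pm\in\{q^2,q_1\}$ and $q^2\le q_1$. If $q\theta_\pm<q_1$, the cost of this vector is at least $j+c-C\sqrt w$, by \eqref{eq:pref1}. If $q\theta_\pm=q_1$, it is at least $j+c\sqrt w-Cw$. This follows from \eqref{eq:taylor}, because the derivative of $\Phi_g$ at $\Lambda(q_1)$ tends to $\ell_1$ as $(\gamma_1,\gamma_3,\gamma_4)\to(\bar\gamma_1,\bar\gamma_3,\bar\gamma_4)$. Hence there is $u_0>0$, independent of $\tilde m$ and of the nearby $(\gamma_1,\gamma_3,\gamma_4)$, such that
\begin{equation}\label{eq:strict}
\Phi_g\big(\E[\tilde m(x^*+uZ)]\big)-u^2>j,\qquad0<|u|\le u_0 .
\end{equation}

Take $b$ larger than $1$, $g_1$, $\Phi_{g_1}(\bar\Lambda(q_1))$, and $|\bar A|+|\bar B|+c_*$. Lemma \ref{lem:confine}, with $t=1$, $\gamma^\circ\equiv g_2$, and a small $r\le\delta/2$, defines $\bar\gamma_2$. For nearby $(\gamma_1,\ldots,\gamma_4)$, we have $|x^*|\le r/2$ and $j<b$, and Lemma \ref{lem:two} applies throughout $[-r,r]$. Set
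\[
\tilde m(y)=\begin{cases}A,&y<-r,\\ m_2(y),&|y|\le r,\\ \Lambda(q)+\big(0,\;c_*\sqrt{(y-x^*)\wedge1}\big),&y>r.\end{cases}
\]
This function satisfies \eqref{eq:shape} for all $\xi$, and $|\tilde m|\le b$ outside $[-r,r]$. For $u\ne0$, either $\cL_1(x^*,u)>b$, or both \eqref{eq:confine} and \eqref{eq:strict} apply. In either case $\cL_1(x^*,u)>j$. For $u=0$, \eqref{eq:shape} and \eqref{eq:pref1} give $\cL_1(x^*,0)=\Phi_g(A)>j$.

Finally, let $u\to0$ with a sign for which $\theta_\pm=1-q$. By \eqref{eq:shape} and dominated convergence, $M_1(x^*,u)\to qA+(1-q)\Lambda(q)=\Lambda(q_1)$. Thus $\cL_1(x^*,u)\to j$.
\end{proof}

It remains to obtain the four risk tolerances from a single function. This is the only step that uses $R>1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Translating the state in \eqref{eq:normal} by a constant $n$ changes each cost by a term that does not depend on the control. The problem \eqref{eq:wealth}--\eqref{eq:obj} with $T=5$ is therefore equivalent to \eqref{eq:normal} with
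\begin{equation}\label{eq:embed}
\gamma_t(x)=\gamma\big(R^{t-5}(n+x)\big),\qquad t\in\{1,\ldots,4\}.
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $1$, and compactly supported in $(R^{-1/2},R^{1/2})$. For $n\ge1$, define
\[
\hat\gamma(x)=1+\sum_{t=1}^4\chi\Big(\frac{R^{5-t}x}{n}\Big)\Big(\bar\gamma_t(R^{5-t}x-n)-1\Big).
\]
The summands have disjoint supports, so $\hat\gamma\in\cC_0$. The function $\hat\gamma$ and its first two derivatives are bounded uniformly in $n$. For $\gamma=\hat\gamma$, the function $\gamma_t$ in \eqref{eq:embed} equals $\bar\gamma_t$ on $[-cn,cn]$. Hence $\|\gamma_t-\bar\gamma_t\|=O(1/n)$.

Fix $n$ so large that $(\gamma_1,\ldots,\gamma_4)$ lies in the interior of the neighborhood in Proposition \ref{prop:four}. The map \eqref{eq:embed} is continuous from $\cC$ to $\cC^4$, so the same holds for all $\gamma$ near $\hat\gamma$. The planner at time 1 then has no best reply at the wealth $R^{-4}(n+x^*)>0$.
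\end{proof}

\begin{remark}
\begin{enumerate}[label={(\arabic*)}]
\item Convolving $\hat\gamma$ with a narrow normal density gives a counterexample that is real analytic, bounded, and bounded away from zero.
\item Existence is not restored by randomized policies that depend on past wealth and positions, if optimality is required after every history and \eqref{eq:obj} is computed under the full law. A randomized control $\nu$ costs $\int\cL_t\,d\nu+\Var_\nu[H_t]$. An optimal $\nu$ is therefore carried by nonrandomized minimizers with a common moment vector. Our estimates hold uniformly for all minimizers, however they are selected after each history, so the proof is unchanged. It does not cover policies that observe $Z_t$ when $u_t=0$. Such an observation is a public randomization device; see \cite{hs} for existence in games with observed atomless chance moves.
\item The function $\hat\gamma$ is not monotone. We do not know whether existence can fail for a continuous increasing risk tolerance of linear growth.
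\end{enumerate}
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:tie}}\label{app:tie}
Take a smooth $\psi:\R\to[0,1]$ supported in $[-1,1]$, with $\psi(y)=1$ exactly at $y=0$ and $\psi''(0)<0$. Set
\[
\varphi=\frac94-\frac\psi2,\qquad\bar\gamma_4(y)=\varphi(y/\varepsilon).
\]
For $g\in I:=[9/10,11/10]$, define $F_\varepsilon(u,g):=\frac4\kappa\Phi_g(M_3(0,u))+g^2$. By \eqref{eq:last},
\[
F_\varepsilon(u,g)=\frac4\kappa\Var\Big[uZ+\frac\kappa2\varphi\Big(\frac{uZ}\varepsilon\Big)\Big]-4gu+\E\Big[\Big(\varphi\Big(\frac{uZ}\varepsilon\Big)-g\Big)^2\Big].
\]
Write $F_A(g)=(7/4-g)^2$ and $F_B(g)=(9/4-g)^2-g^2$. We let $\varepsilon\to0$ in three regimes. All limits are uniform in $g\in I$.

\emph{(a) Positions of order one.} For $u\ne0$, $i\in\{0,1\}$, and $k\in\{1,2\}$,
\[
\E\big[Z^i\psi(uZ/\varepsilon)^k\big]=\frac\varepsilon{|u|}\int_{-1}^1\Big(\frac{\varepsilon y}u\Big)^i\psi(y)^k\,p\Big(\frac{\varepsilon y}u\Big)dy .
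\]
Since $p$ is $C^2$ near zero, this tends to zero in $C^2$ on compact subsets of $\{u\ne0\}$. In the same sense,
\[
F_\varepsilon(u,g)\to(2u-g)^2+F_B(g),\qquad H_3(0,u)\to\kappa u+9\kappa/8 .
\]

\emph{(b) Positions of order $\varepsilon$.} In $C^2$ on compact sets of $w$,
\[
F_\varepsilon(\varepsilon w,g)\to\kappa\Var[\varphi(wZ)]+\E[(\varphi(wZ)-g)^2].
\]
We have $\varphi(y)>\varphi(0)=7/4>g$ for $y\neq0$. So the limit has the unique minimizer $w=0$, with value $F_A(g)$. Its second derivative there is $2(7/4-g)\varphi''(0)\E[Z^2]>0$. Fix $w_1>0$ such that the second derivative is positive on $[-w_1,w_1]$ for all $g\in I$.

\emph{(c) Intermediate positions.} If $u\to0$ and $|u|/\varepsilon\to\infty$, dominated convergence gives $F_\varepsilon(u,g)\to(9/4-g)^2>F_B(g)$.

For small $\varepsilon$, (a) and (b) show that $\partial_u^2F_\varepsilon>0$ on $I_A=[-\varepsilon w_1,\varepsilon w_1]$ and on $I_B=[1/4,3/4]$. The minima over these intervals are $F_A(g)+o(1)$ and $F_B(g)+o(1)$. They are attained at unique points $u_A=o(\varepsilon)$ and $u_B=g/2+o(1)$.

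For small $\varepsilon$, every global minimizer lies in $I_A\cup I_B$. Otherwise, take minimizers outside this set along a sequence with $\varepsilon\to0$ and $g$ convergent. They are bounded by \eqref{eq:coercive}, so a subsequence falls into one of the three regimes. In each regime, the limiting value exceeds $\min\{F_A,F_B\}$, which is a contradiction.

The minima over $I_A$ and $I_B$ are continuous in $g$, and $F_A(g)-F_B(g)=(g-1)(g+2)$. By the intermediate value theorem, they coincide at some $g_3=1+o(1)$. For this value,
\[
\partial_uH_3(0,u_B)\to\kappa,\qquad\bar\Delta\to\Big(\frac\kappa2+\frac{9\kappa}8\Big)-\frac{7\kappa}8=\frac{3\kappa}4 .
\]
Cantelli's inequality gives $q\le\Prob(Z\le0)\le1/(1+\kappa)$. Hence $\frac43q\bar\Delta\to\kappa q\in(0,1)$, and every sufficiently small $\varepsilon$ has the required properties. \qed

\section{Proof of Lemma \ref{lem:confine}}\label{app:confine}
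Let $r\le1$. Consider $|x|\le r/2$, $|g|\le b$, and $u$ with $\Phi_g(M_t(x,u))\le b$. Write $Y=x+uZ$ and $H=H_t(x,u)$. By \eqref{eq:coercive}, $|u|+|H|\le C_b$. The function
\[
f(h,s):=\Phi_g(h,s)+(h-H)^2
\]
is affine, dominates $\Phi_g$, and agrees with it at $M_t(x,u)$. Thus
\begin{equation}\label{eq:affine}
\Phi_g(M_t(x,u))=\E[f(m_{t+1}(Y))].
\end{equation}
Since $(h-H)^2-gh\ge-g^2/4-gH$, there is $C_1>0$, depending only on $b$ and $\kappa$, such that
\begin{equation}\label{eq:fbound}
f(m_{t+1}(y))\ge v_{t+1}(y)-C_1\ \text{ for all }y,\qquad f(m)\le C_1\ \text{ for }|m|\le b .
\end{equation}
Set $N=2(b+C_1)+1$ and $\beta=\min\{1/(2C_1),1/(4C_b^2)\}$. Take $r$ so small that $\Prob(|Z|\le2r/u_0)\le1/4$ and $\gamma^\circ$ is smooth and positive on $[-2r,2r]$.

We first choose $r'\in(r,2r)$ and $L>2$ such that the set $E':=\{r<|y|<r'\}\cup\{|y|>L\}$ satisfies
\begin{equation}\label{eq:thin}
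\Prob(x+uZ\in E')\le\beta u^2\quad\text{for all }|x|\le r/2,\ u\in\R .
\end{equation}
For $|u|\le u_1$, this probability is at most
\[
\Prob(|uZ|\ge r/2)\le\frac{4u^2}{r^2}\,\E\big[Z^2\mathbf 1_{\{|Z|\ge r/(2u_1)\}}\big].
\]
Fix $u_1>0$ so small that the right side is at most $\beta u^2$. For $|u|>u_1$, the event $r<|x+uZ|<r'$ confines $Z$ to a set of Lebesgue measure at most $2(r'-r)/u_1$. Its probability is at most $\beta u_1^2/2$ when $r'$ is close to $r$. Also, $\Prob(|x+uZ|>L)\le u^2\E[Z^2]/(L-1)^2\le\beta u^2/2$ for large $L$. This proves \eqref{eq:thin}.

Next, we choose $\bar\gamma_{t+1}$ so that
\begin{equation}\label{eq:large}
v_{t+1}\ge N\quad\text{on } E:=\{r'\le|y|\le L\}.
\end{equation}
The functions $\bar\gamma_{t+2},\ldots,\bar\gamma_4$ are bounded. For $\gamma_{t+2},\ldots,\gamma_4$ near them, \eqref{eq:growth} therefore gives $|h_{t+2}(y)-y|\le C+\kappa|y|/(2\E|Z|)$ for all $y$. Consequently, $H_{t+1}(y,\hat u)-y\ge\kappa\hat u/2-C$ for $|y|\le L$ and $\hat u>0$. Fix $\hat u$ so large that this lower bound is at least $K\sqrt N+1$. By \eqref{eq:growth} again, $W_{t+1}(y,\hat u)\le C_2$ for $|y|\le L$, where $C_2>0$ does not depend on $\gamma_{t+1}$.

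Let $\bar\gamma_{t+1}\in\cC_0$ equal $\gamma^\circ$ on $[-r,r]$ and $C_2+1$ on $\{|y|\ge r'\}$. Every nearby $\gamma_{t+1}$ exceeds $C_2$ on $E$. If $v_{t+1}(y)<N$ at some $y\in E$, then $h_{t+1}(y)-y\le K\sqrt N$. Switching to $\hat u$ would raise the mean by at least $1$ and the variance by at most $C_2$, and so would lower the cost. This proves \eqref{eq:large}.

We return to the given $(x,g,u)$. If $|u|>u_0$, then $\Prob(|Y|\le r)\le1/4$ and $\Prob(Y\in E')\le\beta C_b^2\le1/4$. So $\Prob(Y\in E)\ge1/2$. Then \eqref{eq:affine}, \eqref{eq:fbound}, and \eqref{eq:large} give $\Phi_g(M_t(x,u))\ge N/2-C_1>b$, a contradiction. Hence $|u|\le u_0$.

Finally, \eqref{eq:fbound} and \eqref{eq:large} show that $f(m_{t+1})\ge f(\tilde m)$ outside $E'$, and $f(m_{t+1})\ge f(\tilde m)-2C_1$ on $E'$. By \eqref{eq:affine} and \eqref{eq:thin},
\[
\Phi_g(M_t(x,u))\ge f\big(\E[\tilde m(Y)]\big)-2C_1\beta u^2\ge\Phi_g\big(\E[\tilde m(Y)]\big)-u^2 ,
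\]
which is \eqref{eq:confine}. \qed

\end{document}
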